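\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NX}{\mathcal{N}_X}

\begin{document}

\title{A short convergence proof for exact penalty methods\\ with adaptive discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bigi and Tomassini recently analyzed a penalty method with cutting surfaces for nonsmooth semi-infinite programs. They proved that a cluster point of the iterates is Clarke stationary if the penalty parameters stay bounded or if the point satisfies an extended constraint qualification. A simpler proof of this theorem is given. Stationarity is tested along one feasible direction at a time, so that only one constraint has to be followed to the limit, and the mean value theorem is enough for this. The convergence theorem for the proximal variants and the exact penalty theorem follow from the same argument.
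\end{abstract}

\section{Introduction}

A semi-infinite program imposes a whole family of inequalities, indexed by a parameter, on finitely many variables. Such models are common in approximation, design and robust optimization (see, e.g. \cite{HK,LS}). This paper deals with the problem
\begin{equation}\label{sip}\tag{SIP}
\min\ f(x)\qquad \text{s.t.}\quad g(x,y)\le 0\quad \forall y\in Y,\qquad x\in X,
\end{equation}
where the functions need be neither smooth nor convex.

Cutting surface methods keep only some of the constraints and add a most violated one at each iteration \cite{Kelley,BF}. Penalty methods move the violation into the objective (see, e.g. \cite{AGL,XWY}), and primal-dual methods are available when $g$ is smooth and concave in $y$ \cite{MY}. Without convexity one can only expect to compute stationary points of the subproblems, and the issue is whether their limits are stationary for \eqref{sip}. For smooth data this has been studied through optimality functions \cite{GP,Polak} and, under the reduction ansatz, by following the multipliers of the active indices \cite[Theorem 3.6]{SK}.

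The nonsmooth case was treated by Bigi and Tomassini \cite{BT}, who combine cutting surfaces with an adaptive exact penalty. Their main result \cite[Theorem 9]{BT} is restated below as Theorem~\ref{main}. Their proof, the only one we know, rests on seven preliminary statements. The generalized gradient of each approximate value function is written as a convex hull by Clarke's formula for a maximum over a compact set. Carath\'eodory's theorem then provides $n+1$ indices, gradients and weights, which are all followed to the limit. A calculus of Kuratowski limits yields stationarity for an auxiliary problem over the limit of the index sets, and two comparison results transfer it to \eqref{sip}. Three cases are finally examined according to the behavior of the penalty parameters.

In this work, stationarity is written as one scalar inequality for each feasible direction. Once the direction is fixed, the slope of a maximum is bounded by the slope of a single constraint. In the limit that constraint touches the true value function from below, so the comparison with \eqref{sip} is direct. Clarke's formula, Carath\'eodory's theorem, limits of sets and the auxiliary problem are no longer needed, and bounded and unbounded penalties are treated together. The whole proof consists of Lemma~\ref{slope}, Proposition~\ref{limit} and the short argument after Theorem~\ref{main}.

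The individual devices are classical. Choosing a maximizing index at the displaced point and applying the mean value theorem comes from the usual proof of Danskin's theorem \cite{Danskin} (see also \cite{Clarke75}); here the index set is allowed to vary too. Comparing consecutive terms of a subsequence is the standard cutting plane argument \cite{Kelley,BF}. Passing to the limit in a scalar measure of stationarity is the viewpoint of \cite{GP,Polak}. The extraction of a multiplier from the penalty term, the division by unbounded multipliers and the descent estimate of Section~\ref{sec:prox} also appear in \cite{BT}. No result of \cite{BT} is used.

Section~2 lists the textbook facts that are needed. Section~3 shows how stationarity passes to the limit. Section~4 proves the main theorem and then derives the results on proximal methods and exact penalization.

\section{Mathematical toolbox}

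Let $h$ be locally Lipschitz on an open subset of $\R^n$. Its Clarke directional derivative and generalized gradient are
\[
h^\circ(x;d):=\limsup_{p\to x,\ t\downarrow0}\frac{h(p+td)-h(p)}{t},\qquad
\partial h(x):=\{\xi:\ \xi^\top d\le h^\circ(x;d)\ \ \forall d\in\R^n\}.
\]
The function is \emph{regular} at $x$ if $(h(x+td)-h(x))/t\to h^\circ(x;d)$ as $t\downarrow0$, for every $d$. We write $h^+:=\max\{0,h\}$. The normal cone to a closed convex set $X$ at $x\in X$ is $\NX(x):=\{v:\ v^\top(z-x)\le0\ \ \forall z\in X\}$. The main proof uses four facts.

\begin{itemize}
\item[(T1)] $h^\circ$ is upper semi-continuous in $(x,d)$, and $h^\circ(x;\cdot)$ is the support function of the nonempty compact convex set $\partial h(x)$ \cite[Propositions 2.1.1 and 2.1.2]{Clarke}.

\item[(T2)] If the segment $[p,q]$ lies in the domain of $h$, then $h(q)-h(p)=\xi^\top(q-p)$ for some $v\in[p,q]$ and $\xi\in\partial h(v)$ (Lebourg's mean value theorem \cite[Theorem 2.3.7]{Clarke}).

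\item[(T3)] Each element of $\partial h^+(x)$ can be written as $\theta\xi$ with $\xi\in\partial h(x)$ and $\theta\in[0,1]$, where $\theta=0$ if $h(x)<0$ and $\theta=1$ if $h(x)>0$ \cite[Proposition 2.3.12]{Clarke}.

\item[(T4)] Let $x\in X$ and $\lambda\ge0$. If $h_1^\circ(x;z-x)+\lambda h_2^\circ(x;z-x)\ge0$ for all $z\in X$, then
\[
0\in\partial h_1(x)+\lambda\partial h_2(x)+\NX(x).
\]
\end{itemize}
The last one is the optimality condition of convex programming \cite[Theorem 27.4]{Rock}. Indeed, the left-hand side of the inequality is a finite convex function of $z$ that is minimized over $X$ at $x$, and by (T1) its subdifferential there is $\partial h_1(x)+\lambda\partial h_2(x)$.

\section{Stationary points}

This section compares stationarity for the penalized approximations with stationarity for \eqref{sip}. The standing assumptions are those of \cite{BT}, except that $f$ need not be regular.
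\begin{itemize}
\item[\textbf{(A1)}] $X\subseteq\R^n$ is a closed convex set and $Y\subseteq\R^m$ is a compact set.
\item[\textbf{(A2)}] $f:\R^n\to\R$ is locally Lipschitz.
\item[\textbf{(A3)}] $g:\R^n\times\R^m\to\R$ is continuous. For $y\in Y$, the function $g(\cdot,y)$ is locally Lipschitz, and it is regular on $X$. On $X\times Y$, its generalized gradient $\partial_xg$ is locally bounded and outer semi-continuous (has a closed graph).
\end{itemize}

\subsection{Value functions}

An \emph{index set} is a nonempty closed set $U\subseteq Y$. Closedness is no restriction, since taking the closure does not change a supremum of $g(x,\cdot)$. The value functions
\[
\varphi_U(x):=\max_{y\in U}g(x,y),\qquad \varphi:=\varphi_Y,
\]
are continuous and satisfy $\varphi_U\le\varphi$.

\begin{definition}
A point $\bar x\in X$ is \emph{stationary} for \eqref{sip} if $\varphi(\bar x)\le0$ and, for some $\lambda\ge0$,
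\[
0\in\partial f(\bar x)+\lambda\partial\varphi(\bar x)+\NX(\bar x),\qquad \lambda\varphi(\bar x)=0.
\]
\end{definition}

\begin{definition}
The extended no-nonzero-abnormal-multiplier constraint qualification (eNNAMCQ) holds at $\bar x\in X$ unless both $\varphi(\bar x)\ge0$ and $0\in\partial\varphi(\bar x)+\NX(\bar x)$.
\end{definition}

Clarke derivatives at the boundary of $X$ depend on values outside $X$. If $X\ne\R^n$, the last sentence of (A3) can therefore be read in two ways, and the proofs cover both.
\begin{itemize}
\item[(R1)] The two properties hold at the points of $X\times Y$ for $\partial_xg$ as a map on $\R^n\times Y$. Then every $\varphi_U$ is Lipschitz near each point of $X$, by (T2) and the compactness of $Y$. Nothing else about $\varphi_U$ is needed.
\item[(R2)] They hold only for the restriction of $\partial_xg$ to $X\times Y$. Then it is understood, as throughout \cite{BT}, that the value functions involved are Lipschitz near each point of $X$ and regular there. For finite index sets this is automatic \cite[Proposition 2.3.12]{Clarke}.
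\end{itemize}
Some such convention is necessary for the theorem to be true (see Remark~\ref{reading}).

\subsection{Cutting surface approximation}

We have $|\varphi_U(x)-\varphi_U(x')|\le\max_{y\in Y}|g(x,y)-g(x',y)|$, and $g$ is uniformly continuous on compact sets. Hence, for arbitrary index sets $U_k$,
\begin{equation}\label{equi}
x_k\to\bar x,\quad x_k'\to\bar x\quad\Longrightarrow\quad \varphi_{U_k}(x_k)-\varphi_{U_k}(x_k')\to0 .
\end{equation}
The next lemma shows that if the approximations have the right value in the limit, then their slopes cannot exceed those of $\varphi$ in the limit.

\begin{lemma}\label{slope}
Let $x_k\to\bar x$ in $X$ and let $U_k$ be index sets with $\varphi_{U_k}(x_k)\to\varphi(\bar x)$. Then
\[
\limsup_{k\to\infty}\varphi_{U_k}^\circ(x_k;z-x_k)\le\varphi^\circ(\bar x;z-\bar x)\qquad\forall z\in X.
\]
\end{lemma}

\begin{proof}
Put $d_k=z-x_k$ and $d=z-\bar x$. By the definition of the Clarke derivative, there are $t_k\in(0,1/k)$ and $p_k$ with $\|p_k-x_k\|<1/k$ such that $q_k:=p_k+t_kd_k$ satisfies the first inequality below. (Under (R2), regularity lets us take $p_k=x_k$, so that $[p_k,q_k]\subseteq X$.) If $u_k$ maximizes $g(q_k,\cdot)$ over $U_k$, then
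\[
\varphi_{U_k}^\circ(x_k;d_k)-\frac1k
\le\frac{\varphi_{U_k}(q_k)-\varphi_{U_k}(p_k)}{t_k}
\le\frac{g(q_k,u_k)-g(p_k,u_k)}{t_k}
=\xi_k^\top d_k,
\]
where $v_k\in[p_k,q_k]$ and $\xi_k\in\partial_xg(v_k,u_k)$ are given by (T2).

Take a subsequence along which the left-hand side tends to its upper limit. Since $v_k\to\bar x$, the compactness of $Y$ and (A3) allow us to refine it so that $u_k\to u\in Y$ and $\xi_k\to\xi\in\partial_xg(\bar x,u)$. The upper limit is thus at most $\xi^\top d$. By \eqref{equi},
\[
g(\bar x,u)=\lim\varphi_{U_k}(q_k)=\lim\varphi_{U_k}(x_k)=\varphi(\bar x).
\]
As $g(\cdot,u)$ is regular at $\bar x$ and $g(\cdot,u)\le\varphi$, we conclude that
\[
\xi^\top d\le\lim_{t\downarrow0}\frac{g(\bar x+td,u)-g(\bar x,u)}{t}
\le\limsup_{t\downarrow0}\frac{\varphi(\bar x+td)-\varphi(\bar x)}{t}
\le\varphi^\circ(\bar x;d).\qedhere
\]
\end{proof}

\subsection{Stationarity under penalization}

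Given $\rho>0$, a point $x\in X$ is stationary for $f+\rho\varphi_U^+$ on $X$ if
\begin{equation}\label{pen}
r\in\partial f(x)+\rho\,\partial\varphi_U^+(x)+\NX(x)
\end{equation}
holds with $r=0$. The residual $r$ is not needed for the main theorem and is included for the proximal methods. By (T3), $\rho\,\partial\varphi_U^+(x)$ can be replaced in \eqref{pen} by $\lambda\,\partial\varphi_U(x)$, for some \emph{multiplier} $\lambda$ such that
\begin{equation}\label{mult}
0\le\lambda\le\rho,\qquad \lambda=0\ \text{ if }\varphi_U(x)<0,\qquad \lambda=\rho\ \text{ if }\varphi_U(x)>0.
\end{equation}
Taking the scalar product with $z-x$ gives
\begin{equation}\label{scalar}
r^\top(z-x)\le f^\circ(x;z-x)+\lambda\,\varphi_U^\circ(x;z-x)\qquad\forall z\in X.
\end{equation}
Lemma~\ref{slope} allows passing to the limit in this inequality.

\begin{proposition}\label{limit}
Let $(x_k,U_k,\rho_k,r_k)$ satisfy \eqref{pen} with multipliers $\lambda_k$. Suppose that
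\[
x_k\to\bar x,\qquad \varphi_{U_k}^+(x_k)\to\varphi^+(\bar x),\qquad \lambda_k\to\bar\lambda\in[0,+\infty].
\]
\begin{itemize}
\item[a)] If $\bar\lambda<+\infty$, $r_k\to0$ and $\varphi(\bar x)\le0$, then $\bar x$ is stationary for \eqref{sip}.
\item[b)] If $\bar\lambda=+\infty$ and $\{r_k\}_k$ is bounded, then eNNAMCQ fails at $\bar x$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\lambda_k=0$ infinitely often, which can happen only in a). Along these indices, \eqref{scalar} and (T1) give $f^\circ(\bar x;z-\bar x)\ge0$ for all $z\in X$. By (T4), $\bar x$ is stationary with multiplier $0$.

Otherwise, \eqref{mult} gives $\varphi(x_k)\ge\varphi_{U_k}(x_k)\ge0$ for large $k$. Thus $\varphi(\bar x)\ge0$ and $\varphi_{U_k}(x_k)\to\varphi(\bar x)$, so Lemma~\ref{slope} applies. Take upper limits in \eqref{scalar}, after dividing by $\lambda_k$ in b). For all $z\in X$ we get, respectively,
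\[
0\le f^\circ(\bar x;z-\bar x)+\bar\lambda\,\varphi^\circ(\bar x;z-\bar x)
\qquad\text{and}\qquad
0\le\varphi^\circ(\bar x;z-\bar x).
\]
Since $\varphi(\bar x)=0$ in a) and $\varphi(\bar x)\ge0$ in b), both claims follow from (T4).
\end{proof}

\section{Algorithms}

The algorithms of this section are those of \cite{BT}. In each case the analysis amounts to checking the hypotheses of Proposition~\ref{limit}. The penalty parameters never decrease, and $\rho_\infty\in(0,+\infty]$ denotes their limit.

\subsection{Basic penalty algorithm}

The basic method raises the penalty when the iterate violates a retained constraint, and it adds a most violated constraint at every iteration.

\begin{algorithm}[ht]
\caption{Basic penalty \cite{BT}}\label{alg1}
\begin{algorithmic}[1]
\State Choose an index set $Y_0$, $\rho_0>0$ and $\sigma>1$.
\For{$k=0,1,\dots$}
\State Find a point $x_k$ that is stationary for $f+\rho_k\varphi_{Y_k}^+$ on $X$.
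\State If $\varphi(x_k)\le0$, stop.
\State Set $\rho_{k+1}=\sigma\rho_k$ if $\varphi_{Y_k}(x_k)>0$, and $\rho_{k+1}=\rho_k$ otherwise.
\State Set $Y_{k+1}=Y_k\cup\{y_{k+1}\}$, where $y_{k+1}$ maximizes $g(x_k,\cdot)$ over $Y$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 9]{BT}}]\label{main}
If Algorithm~\ref{alg1} stops, its last iterate is stationary for \eqref{sip}. If it does not stop, a cluster point $\bar x$ of $\{x_k\}_k$ is stationary for \eqref{sip} in each of the following cases:
\begin{enumerate}
\item $\rho_\infty<+\infty$;
\item $\rho_\infty=+\infty$ and eNNAMCQ holds at $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the algorithm stops at $x_k$, then $\varphi_{Y_k}^+(x_k)=0=\varphi^+(x_k)$, and Proposition~\ref{limit}\,a) applies to the constant sequence.

Otherwise, let $\lambda_k$ be a multiplier of $x_k$, and choose a subsequence with $x_{k_j}\to\bar x$ and $\lambda_{k_j}\to\bar\lambda\in[0,+\infty]$. The set $Y_{k_j}$ contains a maximizer of $g(x_{k_{j-1}},\cdot)$ over $Y$, so \eqref{equi} gives
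\begin{equation}\label{cut}
\lim_{j\to\infty}\varphi_{Y_{k_j}}(x_{k_j})
=\lim_{j\to\infty}\varphi_{Y_{k_j}}(x_{k_{j-1}})
=\lim_{j\to\infty}\varphi(x_{k_{j-1}})=\varphi(\bar x).
\end{equation}
The limit $\bar\lambda$ is finite: in case 1 because $\lambda_k\le\rho_\infty$, and in case 2 by Proposition~\ref{limit}\,b).

Every iteration with $\varphi_{Y_k}(x_k)>0$ has $\lambda_k=\rho_k$ and multiplies the penalty by $\sigma$. As $\bar\lambda$ is finite, only finitely many $k_j$ are of this kind. Hence $\varphi(\bar x)\le0$ by \eqref{cut}, and Proposition~\ref{limit}\,a) shows that $\bar x$ is stationary.
\end{proof}

The main theorem is now proved. The remainder of the paper contains complements.

\begin{remark}
The limit result \cite[Proposition 7]{BT} was bypassed, but it follows in the same way. Let $x_k\to\bar x$ be stationary for \eqref{sip} with $U_k$ in place of $Y$, with bounded multipliers $\lambda_k$. Let $\hat U$ be the set of cluster points of sequences $u_k\in U_k$. The claim is that $\bar x$ is stationary with $\hat U$ in place of $Y$.

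By continuity, $\varphi_{\hat U}(\bar x)\le0$. If $\lambda_k=0$ infinitely often, we conclude as in Proposition~\ref{limit}. Otherwise $\varphi_{U_k}(x_k)=0$ for large $k$. The index $u$ built in the proof of Lemma~\ref{slope} then lies in $\hat U$ and satisfies $g(\bar x,u)=0=\varphi_{\hat U}(\bar x)$, so the estimate of the lemma holds with $\varphi_{\hat U}$ in place of $\varphi$. It remains to take the limit in \eqref{scalar} along convergent multipliers and apply (T4).
\end{remark}

\begin{remark}\label{reading}
The regularity in (R2) cannot be omitted when $Y_0$ is infinite. Take $X=[0,+\infty)$, $f(x)=-x$, $Y_0=\{0\}\cup\{4^{-j}:j\in\mathbb N\}$, $Y=Y_0\cup\{-1\}$ and
\[
g(x,y)=(y-|x+2y|)^+\ \text{ for }y\ge0,\qquad g(x,y)=(xy)^+\ \text{ for }y\le0.
\]
Then (A3) holds relative to $X\times Y$, while $\varphi(x)=(-x)^+$ and $\partial\varphi_{Y_0}^+(0)=[-1,1]$. With $\rho_0=1$ the algorithm may stop at $x_0=0$, which is not stationary for \eqref{sip}.
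\end{remark}

\subsection{Proximal methods}\label{sec:prox}

Algorithms 2 and 3 of \cite{BT} also take as input a point $x_0\in X$, summable tolerances $\delta_k>0$ and proximal parameters $\gamma_k\in[\bar\gamma,\bar\beta]$ with $\bar\gamma>0$. They differ in the model $f_k$ of the objective. Algorithm~2 uses $f_k=f$ under the assumption
\begin{itemize}
\item[\textbf{(A4)}] $f+\frac\mu2\|\cdot\|^2$ is bounded below on $X$ for some $\mu\ge0$, and $\mu\bar\beta<1$.
\end{itemize}
Algorithm~3 uses $f_k(x)=f(x_k)+\nabla f(x_k)^\top(x-x_k)$ under the assumption
\begin{itemize}
\item[\textbf{(A5)}] $f$ is of class $C^1$, $\nabla f$ is $L$-Lipschitz on $X$, and $L\bar\beta<1$.
\end{itemize}

At iteration $k$, an inner loop starts from $U=Y_k$. It repeatedly computes
\[
z\in\arg\min\Big\{f_k(x)+\rho_k\varphi_U^+(x)+\frac1{2\gamma_k}\|x-x_k\|^2:\ x\in X\Big\}.
\]
It exits if $\varphi^+(z)-\varphi_U^+(z)\le\delta_k$, and otherwise adds to $U$ a maximizer of $g(z,\cdot)$ over $Y$. Call the final point $x_{k+1}$ and the final set $U_k$. The penalty is multiplied by $\sigma$ if $\varphi_{U_k}(x_{k+1})>0$ and is unchanged otherwise. The method stops if $x_{k+1}=x_k$ and $\varphi(x_k)\le0$. The rule that selects $Y_{k+1}$ plays no role below, so the index-dropping variants of \cite{BT} are included.

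Comparing any inner iterate $z$ with $x_k$ gives
\begin{equation}\label{descent}
f_k(z)+\frac1{2\gamma_k}\|z-x_k\|^2\le f(x_k)+\rho_k\varphi^+(x_k).
\end{equation}
The optimality condition of the last subproblem \cite[Proposition 2.3.3 and Corollary to Proposition 2.4.3]{Clarke} is
\[
(x_k-x_{k+1})/\gamma_k\in\partial f_k(x_{k+1})+\rho_k\partial\varphi_{U_k}^+(x_{k+1})+\NX(x_{k+1}).
\]
Thus $(x_{k+1},U_k,\rho_k,r_k)$ satisfies \eqref{pen} with $r_k=(x_k-x_{k+1})/\gamma_k$, to which $\nabla f(x_{k+1})-\nabla f(x_k)$ is added in Algorithm~3. In both cases, for a constant $C$,
\begin{equation}\label{res}
\|r_k\|\le C\|x_{k+1}-x_k\|.
\end{equation}

\begin{theorem}[{\cite[Theorems 10 and 11]{BT}}]\label{prox}
Consider Algorithm~2 under (A4) or Algorithm~3 under (A5). Every inner loop is finite. If the method stops, its last iterate is stationary for \eqref{sip}. If it does not stop and $\rho_\infty<+\infty$, then all cluster points of $\{x_k\}_k$ are stationary for \eqref{sip}.
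\end{theorem}

\begin{proof}
The left-hand side of \eqref{descent} is coercive on $X$, so an infinite inner loop would have a convergent subsequence. Along it, $\varphi(z)-\varphi_U(z)\to0$ exactly as in \eqref{cut}, and the exit test would be met. If the method stops, then $r_k=0$ and Proposition~\ref{limit}\,a) applies to the constant sequence.

Now let $\rho_\infty<+\infty$ and $x_{k_j+1}\to\bar x$. For large $k$ we have $\varphi_{U_k}^+(x_{k+1})=0$, and therefore $\varphi^+(x_{k+1})\le\delta_k$. In particular $\varphi^+(\bar x)=0$. Moreover, \eqref{descent} yields, for large $k$,
\[
c\,\|x_{k+1}-x_k\|^2\le f(x_k)-f(x_{k+1})+\rho_\infty\delta_{k-1}.
\]
Here $c=1/(2\bar\beta)$ for Algorithm~2. For Algorithm~3 we take $c=(1/\bar\beta-L)/2>0$, since (A5) gives $f\le f_k+\frac L2\|\cdot-x_k\|^2$ on $X$. Sum these inequalities up to $k_j$. As $f(x_{k_j+1})\to f(\bar x)$, the series $\sum_k\|x_{k+1}-x_k\|^2$ converges. Hence $r_k\to0$ by \eqref{res}. The multipliers are at most $\rho_\infty$, so Proposition~\ref{limit}\,a) applies along a further subsequence.
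\end{proof}

Finally, part b) of Proposition~\ref{limit} gives the exactness of the penalty.

\begin{theorem}[{\cite[Theorem 13]{BT}}]
Suppose that $X$ is compact and that eNNAMCQ holds throughout $X$. Then the penalty parameters are bounded in Algorithms~1 and~2, and also in Algorithm~3 under (A5).
\end{theorem}

\begin{proof}
Otherwise, the penalty is raised at infinitely many iterations, and along them $\lambda_k=\rho_k\to+\infty$ by \eqref{mult}. Pass to a subsequence along which the points computed at these iterations converge to some $\bar x\in X$. Their approximate violations tend to $\varphi^+(\bar x)$, by \eqref{cut} for Algorithm~1 and by the exit test for Algorithms~2 and~3. The residuals are zero, or bounded by \eqref{res} and compactness. By Proposition~\ref{limit}\,b), eNNAMCQ fails at $\bar x$, a contradiction.
\end{proof}

\section{Conclusions}

The convergence theorem of Bigi and Tomassini was derived from one estimate on directional derivatives, which follows a single constraint to the limit. The same estimate gave their convergence theorem for the proximal methods and their exact penalty theorem.

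The proofs also show that some hypotheses can be relaxed. The objective need not be regular. Theorem~\ref{prox} does not require $f$ to be bounded below on the initial relaxation, as is assumed in \cite{BT}. Lastly, for infinite runs of Algorithm~\ref{alg1}, the proof of Theorem~\ref{main} is unchanged if the subproblems are solved only up to residuals $r_k\to0$ in \eqref{pen}.

\end{document}
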